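\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cnj}[thm]{Conjecture}

\begin{document}

\title{The 100 Swiss Francs Problem for Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhu, Jiang and Gao showed that a block matrix is the most likely rank-two fit to
Sturmfels' table of aligned DNA letters. We replace letters by words of length $k$
over an alphabet of size $n$. For every $k\ge2$ and every correlation $0<\rho<1$
between aligned letters, a block matrix read from one site is a local maximum if
and only if it halves the alphabet. So the block solution always fails for odd $n$.
For $\rho$ below a threshold depending on $n$ but not on $k$, we prove more. If $n$
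is even, the halving block matrices are exactly the global maxima. If $n$ is odd,
every global maximum involves at least $c(n)\min(k,\rho^{-2})$ sites.
\end{abstract}
\maketitle

\section{The problem and its statistical background}

Let $0<t<s$, and let $U=(u_{ij})$ be the $n\times n$ table with $s$ on the diagonal
and $t$ elsewhere, where $n\ge2$. Write $\Omega=\{1,\dots,n\}^k$ for the set of words
of length $k$. We study the maxima of
\begin{equation}\label{lik}
L(P)=\prod_{x,y\in\Omega}p_{xy}^{\,u_{x_1y_1}\cdots u_{x_ky_k}}
\end{equation}
among probability matrices $P=(p_{xy})$ of rank at most two. The case $k=1$, $n=4$,
$(s,t)=(4,2)$ is Sturmfels' 100 Swiss Francs problem. After partial results of
Fienberg, Hersh, Rinaldo and Zhou \cite{FHRZ}, it was solved by Zhu, Jiang and Gao
\cite{ZJG}. The maximum is attained at
\begin{equation}\label{swiss}
\frac1{40}\begin{pmatrix}3&3&2&2\\3&3&2&2\\2&2&3&3\\2&2&3&3\end{pmatrix}.
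\end{equation}
They conjectured that, for $k=1$ and all $n$, $s$, $t$, two blocks of sizes
$\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ are optimal \cite[Conjecture 12]{ZJG}.
Hauenstein, Rodriguez and Sturmfels \cite{HRS} proved this for $n=4$ by certified
numerical computation. We know of no earlier treatment of (\ref{lik}) for $k\ge2$.

The table $U$ counts pairs of letters in two aligned sequences. If the sites are
independent and the sequences are read in words, for instance in codons, then the
expected counts are proportional to the Kronecker power $U^{\otimes k}$. These are
the exponents in (\ref{lik}). The probability matrices of rank at most two form the
latent class model with two classes \cite{CR}. So we are asking whether one hidden
bit is best spent on a single site, as in (\ref{swiss}), or shared among many.

Let $(X,Y)$ be a pair of words with law proportional to $U^{\otimes k}$. Thus $X$ is
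uniform, and each letter of $Y$ is independently copied from $X$ with probability
$$\rho=\frac{s-t}{s+(n-1)t}\in(0,1)$$
and drawn uniformly otherwise. Put $W=n^{2k}P$, so that the entries of $W$ have mean
one. Maximizing $L(P)$ is the same as maximizing
$$l(W)=\E\ln W(X,Y).$$
Call the maximum value $l_k^*$. For a nonempty proper subset $A$ of the alphabet, let
$\xi_A$ be the indicator of $A$, normalized to mean zero and variance one. The
\emph{block matrix} of $A$ at site $i$ is
$$W_{i,A}(x,y)=1+\rho\,\xi_A(x_i)\xi_A(y_i).$$
For $k=1$ and $|A|=\lceil n/2\rceil$ it is, up to the scaling, the matrix conjectured
in \cite{ZJG}. If $|A|=n/2$, then $l(W_{i,A})$ equals
$$\varphi(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)
=\frac{\rho^2}2+\frac{\rho^4}{12}+O(\rho^6).$$

The parity of $n$ decides whether the block solution carries over to words.

\begin{thm}\label{local}
Let $k\ge2$ and $0<\rho<1$. If $|A|=n/2$, then $W_{i,A}$ is a strict local maximum.
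Otherwise it is not a local maximum. In particular, for odd $n$ no block matrix is a
local maximum.
\end{thm}

\begin{thm}\label{even}
Let $n$ be even. There is $\rho_0=\rho_0(n)>0$ such that, for all $0<\rho\le\rho_0$
and all $k\ge1$, we have $l_k^*=\varphi(\rho)$, and the global maxima are exactly the
matrices $W_{i,A}$ with $|A|=n/2$.
\end{thm}

\begin{thm}\label{odd}
Let $n$ be odd. There are $\rho_0,c,C>0$, depending only on $n$, such that for all
$0<\rho\le\rho_0$ and all $k\ge1$,
$$c\,\frac{\rho^3}k-C\rho^5\ \le\ \frac{\rho^2}2-\frac{\rho^4}4-l_k^*\ \le\
C\,\frac{\rho^3}k+C\rho^5,$$
and every global maximum depends on at least $c\min(k,\rho^{-2})$ sites.
\end{thm}

We have not computed $\rho_0$. At Sturmfels' value $\rho=1/5$ our results give local
optimality for all $k\ge2$, but not global optimality.

The closest work on growing $k$ comes from information theory. Let $n=2$, let $\beta$
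be a Boolean function on $\Omega$, and put
$$W(x,y)=\frac{\Pr\{\beta(X)=\beta(x)\mid Y=y\}}{\Pr\{\beta(X)=\beta(x)\}}.$$
This matrix has at most two distinct rows, and $l(W)$ is the mutual information
$I(\beta(X);Y)$. Courtade and Kumar \cite{CK} conjectured that this is at most
$\varphi(\rho)$. Samorodnitsky \cite{Sam} proved it for small $\rho$, uniformly in
$k$, and Theorem \ref{even} contains that result. Proofs for all $\rho$ appeared in
2026 \cite{Chen,KT,MB,OAI}, and \cite{OAI} also treats random bits computed from $X$.
The hidden bit of a general rank-two fit depends on both $X$ and $Y$, so these
theorems do not cover it (compare Corollary \ref{info}).

The extra freedom makes the comparison close. A fit that treats a large number of
sites equally comes within about $\rho^4/3$ of $\varphi(\rho)$. Moreover, for $k\ge2$
the Hessian at a block matrix is singular for every $\rho$, so that Theorem
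\ref{local} is decided by terms of third and fourth order.

Section \ref{gen} collects general properties of the maxima, and Section \ref{loc}
proves Theorem \ref{local}. Section \ref{red} reduces the global problem to sums of
one-site functions, and Section \ref{glob} proves Theorems \ref{even} and \ref{odd}.
We end with an example in higher rank and a conjecture.

\section{Proof of the theorems}

\subsection{General properties}\label{gen}

Norms and inner products of functions on $\Omega$ refer to the uniform probability
measure. Inside an expectation, $f$ stands for $f(X)$ and $f'$ for $f(Y)$. A prime
never denotes a derivative. The pair $(X,Y)$ is exchangeable.

Let $Tf=T_\rho f=\E[f'\mid X]$. Every $f$ has an orthogonal decomposition
$f=\sum_df_{[d]}$ into \emph{levels}. Level $d$ is spanned by the products of $d$
mean-zero functions of distinct sites, and $Tf=\sum_d\rho^df_{[d]}$. We call the
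functions of level one \emph{additive}.

The first lemma adapts Lemmas 1 and 2 of \cite{ZJG}. It uses Sinkhorn's theorem
\cite{Si1,Si2}: a positive square matrix can be written as
$W(x,y)=d_1(x)\widetilde W(x,y)d_2(y)$, where $d_1,d_2>0$ and all row and column means
of $\widetilde W$ are one. The matrix $\widetilde W$ is unique and depends
continuously on $W$.

\begin{lem}\label{normal}
Let $W$ be positive, of mean one and of rank at most two. Then
$l(W)\le l(\widetilde W)$, with equality only if $W=\widetilde W$. Also
$\widetilde W(x,y)=1+a(x)b(y)$ with $\E a=\E b=0$. Every global maximum is positive,
has this form, and satisfies
\begin{equation}\label{crit}
\E\Big[\frac{b'}{1+ab'}\,\Big|\,X\Big]=0,\qquad
\E\Big[\frac{a}{1+ab'}\,\Big|\,Y\Big]=0.
\end{equation}
\end{lem}

\begin{proof}
The probability measure $n^{-2k}\widetilde W$ has uniform marginals, and $d_1(x)d_2(y)$
has mean one under it. By Jensen's inequality,
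$l(W)-l(\widetilde W)=\E\ln d_1+\E\ln d_2\le0$, with equality only if
$d_1(x)d_2(y)\equiv1$. The matrix $\widetilde W$ preserves the constants and their
orthogonal complement, and on the complement its rank is at most one. This gives $a$
and $b$.

A global maximum exists by compactness, and it is positive because all counts are.
As $\E b=0$, a small change of one value $a(x)$ respects the constraints.
Differentiating in $a(x)$ gives the first equation, and the second is symmetric.
\end{proof}

We also need two known inequalities for $T$. By the hypercontractivity theorem
\cite[Chapter 10]{OD}, for $1<p\le2\le q<\infty$ there is $\rho_*=\rho_*(n,p,q)>0$ such
that $T_{\rho_*}$ is a contraction from $L^p$ to $L^2$ and from $L^2$ to $L^q$. Now
$f_{[d]}=\rho_*^{-2d}T_{\rho_*}(T_{\rho_*}f)_{[d]}$ and
$T=T_{\rho_*}T_{\rho/\rho_*^2}T_{\rho_*}$. Hence, with $C=C(n,p,q,d)$,
\begin{align}
\|f_{[d]}\|_q&\le C\|f\|_p,\label{H0}\\
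\|Tf\|_q&\le C\rho^d\|f\|_p\quad\text{if $\rho\le\rho_*^2$ and $f_{[j]}=0$ for all $j<d$.}
\label{H1}
\end{align}
Reverse hypercontractivity \cite[Corollary 1.11]{MOS}, with exponents $1/2$ and $-q$,
says that a nonzero $f\ge0$ satisfies
\begin{equation}\label{H2}
\|1/Tf\|_q\le\big(\E\sqrt f\,\big)^{-2}\quad\text{if }\rho\le1/(2q+2).
\end{equation}
None of these bounds depends on $k$.

\subsection{Local solution}\label{loc}

In this section $n$, $k$ and $\rho\in(0,1)$ are fixed, and we take $i=1$.

\begin{lem}\label{cubic}
If $k\ge2$ and $|A|\ne n/2$, then $W_{1,A}$ is not a local maximum.
\end{lem}

\begin{proof}
Put $a=\sqrt\rho\,\xi_A(x_1)$, $\theta=\arctan a$ and $g=\xi_A(x_2)$. For small
$\varepsilon$ define
$$a_\varepsilon=\tan(\theta+\varepsilon g),\qquad
W_\varepsilon(x,y)=\frac{1+a_\varepsilon(x)a_\varepsilon(y)}{1+(\E a_\varepsilon)^2}.$$
This is a feasible curve through $W_{1,A}$. Since $g$ has mean zero and is independent
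of $\theta$, we have $\E a_\varepsilon=O(\varepsilon^2)$. With $V=-\ln\cos$, the
addition formula for the cosine gives
$$l(W_\varepsilon)=2\,\E V(\theta+\varepsilon g)
-\E V\big(\theta-\theta'+\varepsilon(g-g')\big)+O(\varepsilon^4).$$
The variable $g-g'$ is symmetric, has variance $2(1-\rho)$, and is independent of
$\theta-\theta'$. So the second expectation is even in $\varepsilon$, and
$l(W_\varepsilon)$ has no linear term.

The coefficient of $\varepsilon^2$ is $\E\sec^2\theta-(1-\rho)\E\sec^2(\theta-\theta')$,
and $\E\sec^2\theta=1+\rho$. Let $\nu=|A|(n-|A|)/n^2$. The event $\theta\ne\theta'$ has
probability $2\nu(1-\rho)$, and on it
$$\sec^2(\theta-\theta')=\frac{(1+a^2)(1+a'^2)}{(1+aa')^2}=1+\frac\rho{\nu(1-\rho)^2}.$$
Thus $\E\sec^2(\theta-\theta')=(1+\rho)/(1-\rho)$, and the quadratic term vanishes too.

The third derivative of $V$ at $\theta$ is $2a(1+a^2)$, and $(\E\xi_A^3)^2=1/\nu-4$.
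Therefore
$$l(W_\varepsilon)=l(W_{1,A})+\frac23\rho^{3/2}\Big(\frac1\nu-4\Big)\varepsilon^3
+O(\varepsilon^4).$$
Since $\nu<1/4$, every small $\varepsilon>0$ increases the likelihood.
\end{proof}

Now let $|A|=n/2$, so that $\chi=\xi_A(x_1)$ takes the values $\pm1$. Let $\cA$ be the
space of additive functions that do not involve site $1$. For $f,g$ near $\chi$ put
$$F(f,g)=\E\ln(1+\rho fg'),\qquad
G(f)=\rho\,\E\Big[\frac{f'}{1+\rho ff'}\,\Big|\,X\Big].$$
Thus $G(f)$ is the gradient of $F$ at $(f,f)$ with respect to either argument.

\begin{lem}\label{quartic}
Let $\alpha\in\cA$, and let $h\perp\cA$ and $w\perp\chi$ have mean zero. Give $\alpha$
weight one and $h,w$ weight two. Then
$$F(\chi+\alpha+h+w,\ \chi+\alpha+h-w)=\varphi(\rho)+Q(\alpha,h,w)
+(\text{terms of weight}\ge5),$$
where $Q$ is homogeneous of weight four and negative away from the origin. Also
$G(\chi+\alpha)=O(\|\alpha\|_2^2)$.
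\end{lem}

\begin{proof}
Put $\sigma=\chi\chi'$, $Z=1+\rho\sigma$ and $M=1/(1-\rho^2)$. Given $X$, we have
$\sigma=\pm1$ with probability $(1\pm\rho)/2$. This yields the following values.
$$\begin{array}{c|cccc}
j&1&2&3&4\\ \hline
\E[Z^{-j}\mid X]&1&M&(1+\rho^2)M^2&(1+3\rho^2)M^3\\
\E[\sigma Z^{-j}\mid X]&0&-\rho M&-2\rho M^2&-\rho(3+\rho^2)M^3
\end{array}$$
In particular $G(\chi)=0$. Let $Kv=\E[v'Z^{-2}\mid X]$. The quadratic part of
$F(\chi+u,\chi+v)$ is
$$\rho\,\E\frac{uv'}Z-\frac{\rho^2}2\,\E\frac{(\chi v'+u\chi')^2}{Z^2}
=\rho\ip u{Kv}-\frac{\rho^2M}2\big(\|u\|_2^2+\|v\|_2^2\big).$$

To diagonalize the symmetric operator $K$, take a function of level $d$ in the sites
$2,\dots,k$. Multiply it by $1$, by $\chi$, or by a function of $x_1$ orthogonal to
both. The product is an eigenfunction, with eigenvalue respectively
$$\rho^dM,\qquad-\rho^{d+1}M,\qquad\rho^{d+1}M\,\frac{1-\rho}{1+\rho}.$$
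So on mean-zero functions the spectrum lies in $[-\rho M,\rho M]$. The eigenspace of
$\rho M$ is $\cA$, and that of $-\rho M$ is spanned by $\chi$. In our coordinates the
quadratic part becomes
$$Q_2=-\rho\ip h{(\rho M-K)h}-\rho\ip w{(\rho M+K)w},$$
which is negative definite in $(h,w)$ and free of $\alpha$. The linear part of
$G(\chi+\alpha)$ is $\rho(K-\rho M)\alpha=0$, which proves the last claim.

Our function is even in $w$, since $F$ is symmetric. At $h=w=0$ it is even in $\alpha$,
since $(\chi,\chi')$ and $(-\chi,-\chi')$ have the same law. So there is no term of
weight three, and
$$Q=Q_2+2\ip{G_2}h+Q_4,$$
where $G_2$ is the quadratic part of $G(\chi+\alpha)$ and $Q_4$ is the quartic part of
$F(\chi+\alpha,\chi+\alpha)$. By the table,
\begin{align*}
G_2&=\rho\,\E\big[(-\rho\chi\alpha'^2-2\rho\chi'\alpha\alpha'+\rho^2\chi'\alpha^2)Z^{-3}
\mid X\big]\\
&=\rho^2M^2\chi\big(2\rho^2\alpha^2-(1+\rho^2)T(\alpha^2)\big).
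\end{align*}
Let $\omega_d=\|(\alpha^2)_{[d]}\|_2^2$. In the sums below, $d=0,1,2$ and
$\lambda=\rho^d$. Completing the square in each eigenspace of $K$ gives
$$Q_2+2\ip{G_2}h\le\rho^2M^3\sum_d\frac{(2\rho^2-(1+\rho^2)\lambda)^2}{1+\lambda}\,\omega_d.$$

Next put $m=\alpha\alpha'$ and $r=\alpha^2+\alpha'^2$. These are independent of
$\sigma$, and
$$\E m^2=\sum_d\lambda\omega_d,\qquad\E rm=2\rho\sum_d\omega_d,\qquad
\E r^2=2\sum_d(1+\lambda)\omega_d.$$
As $(\chi\alpha'+\alpha\chi')^2=r+2\sigma m$, the table gives
\begin{align*}
Q_4&=\E\Big[-\frac{\rho^2m^2}{2Z^2}+\frac{\rho^3m(r+2\sigma m)}{Z^3}
-\frac{\rho^4(r+2\sigma m)^2}{4Z^4}\Big]\\
&=\frac{\rho^2M^3}2\sum_d\big(3\rho^2+9\rho^4-\lambda(1+9\rho^2+2\rho^4)\big)\omega_d.
\end{align*}
Adding the two sums, we obtain
$Q\le\frac12\rho^2M^3(\Delta_0\omega_0+\Delta_1\omega_1+\Delta_2\omega_2)$, where
\begin{gather*}
\Delta_0=-8\rho^2(1-\rho^2),\qquad
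\Delta_2=2\rho^2(1-\rho^2)\,\frac{1+3\rho^2}{1+\rho^2},\\
\Delta_1=-\frac{\rho(1-\rho)}{1+\rho}\,(1-3\rho+11\rho^2-\rho^3).
\end{gather*}
Here $\Delta_1<0$ because $1-3\rho+10\rho^2>0$, and $0<2\Delta_2<-\Delta_0$. If
$\alpha=\sum_i\alpha_i(x_i)$, then
$\omega_2=4\sum_{i<j}\|\alpha_i\|_2^2\|\alpha_j\|_2^2\le2\omega_0$. Hence $Q<0$ when
$\alpha\ne0$. When $\alpha=0$ we have $Q=Q_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
By Lemma \ref{cubic} we may assume $|A|=n/2$. If $W$ is close to $W_{1,A}$, then so is
$\widetilde W$. Hence $\widetilde W(x,y)=1+\rho f(x)g(y)$ with $f,g$ of mean zero and
close to $\chi$. Rescale them so that $\ip f\chi=\ip g\chi$. Then $(f,g)$ has the form
in Lemma \ref{quartic}. By homogeneity, $-Q$ is at least a positive multiple of
$\|\alpha\|_2^4+\|h\|_2^2+\|w\|_2^2$, and so it dominates the terms of higher weight.
Thus $l(W)\le l(\widetilde W)\le\varphi(\rho)$, with equality throughout only for
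$W=W_{1,A}$.
\end{proof}

\subsection{Reduction to additive functions}\label{red}

From now on $\rho$ is sufficiently small in terms of $n$. The positive constants $c,C$
and those implied by $O(\cdot)$ depend only on $n$, unless we say otherwise. As in
\cite{Sam}, the idea is that level one dominates when $\rho$ is small. Here the factors
$a,b$ can take arbitrary real values, so we must first bound their moments.

\begin{lem}\label{bounds}
Every global maximum can be written as $W(x,y)=1+\rho f(x)g(y)$, where $f,g$ have mean
zero and
$$\|f\|_{60},\|g\|_{60}\le C,\qquad\|f_{[1]}\|_2=\|g_{[1]}\|_2,\qquad
\ip{f_{[1]}}{g_{[1]}}\ge\tfrac15.$$
\end{lem}

\begin{proof}
Take $a,b$ from Lemma \ref{normal}. A block matrix has $l=\rho^2/2+O(\rho^3)$, so
\begin{equation}\label{low}
\rho^2/4\le l(W)\le\E ab'=\ip a{Tb}.
\end{equation}
In particular $a,b\ne0$. Equation (\ref{crit}) says that
$Tb=a\,\E[b'^2/(1+ab')\mid X]$. The denominator lies in $(0,1]$ when $a$ and $b'$ have
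opposite signs. Writing $b_\pm$ for the positive and negative parts of $b$, we get
$$|a|\le|Tb|\Big(\frac1{T(b_+^2)}+\frac1{T(b_-^2)}\Big).$$
Since $\E b_\pm=\|b\|_1/2$, H\"older's inequality with (\ref{H1}) and (\ref{H2}) gives
$$\|a\|_{60}\le C\rho\,\|b\|_{8/7}\big/\|b\|_1^2.$$
The same holds with $a$ and $b$ exchanged.

Put $\mu=\|a\|_1\|b\|_1$ and $\kappa=\|a\|_2\|b\|_2/\mu$. By interpolation,
$\|a\|_{8/7}\|b\|_{8/7}\le\mu\kappa^{1/4}$. Hence
$$\mu\kappa\le\|a\|_{60}\|b\|_{60}\le C\rho^2\kappa^{1/4}/\mu.$$
Also $\ip a{Tb}\le\|a\|_{8/7}\|Tb\|_8\le C\rho\mu\kappa^{1/4}$, so (\ref{low}) gives
$\rho/\mu\le C\kappa^{1/4}$. Together these show that $\kappa\le C\kappa^{3/4}$. Thus
$\kappa\le C$ and $\|a\|_{60}\|b\|_{60}\le C\rho$.

It follows that $\ip a{Tb}=\rho\ip{a_{[1]}}{b_{[1]}}+O(\rho^3)$, and therefore
$\ip{a_{[1]}}{b_{[1]}}\ge\rho/5$. Choose multiples $f,g$ of $a,b$ with
$\rho f(x)g(y)=a(x)b(y)$ and $\|f_{[1]}\|_2=\|g_{[1]}\|_2$. Then $\|f\|_{60}$ and
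$\|g\|_{60}$ are at least $5^{-1/2}$ and have a bounded product, so each is bounded.
\end{proof}

We want to replace $f$ and $g$ by one additive function $\zeta$. The matrix
$1+\rho\zeta(x)\zeta(y)$ may have negative entries, so we extend the logarithm. Let
$\Lambda(z)=\ln(1+z)$ for $z\ge-\frac12$, and
$$\Lambda(z)=-\ln2-\sum_{j=1}^9\frac{(-1-2z)^j}j\qquad\text{for }z<-\tfrac12.$$
Then $\Lambda$ is of class $C^9$, its derivatives grow at most polynomially, and
$\Lambda(z)\ge\ln(1+z)$ for $z>-1$. With dots for derivatives,
$\ddot\Lambda(z)\le-(1+|z|)^{-2}$ everywhere. We now define, for all $f$ and $g$,
$$F(f,g)=\E\Lambda(\rho fg'),\qquad G(f)=\rho\,\E[f'\dot\Lambda(\rho ff')\mid X].$$
For $\rho<1/2$ this agrees near $\chi$ with the definitions in Section \ref{loc}.

With $f,g$ as in Lemma \ref{bounds}, put
$$\zeta=\tfrac12(f_{[1]}+g_{[1]}),\qquad u=f-\zeta,\qquad v=g-\zeta,\qquad S=\E\zeta^2.$$
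Then $1/5\le S\le C$, and by (\ref{H0}) every fixed moment of $\zeta$ is bounded. Also
$u_{[1]}=-v_{[1]}$ and $\ip\zeta u=0$. A norm without a subscript will mean the norm of
$L^{3/2}$.

\begin{lem}\label{reduce}
A global maximum $W$ satisfies
$$l(W)\le F(\zeta,\zeta)+C\rho^{-2}\big\|G(\zeta)-\rho^2(1-S)\zeta\big\|_3^2
-c\rho^2\big(\|u\|^2+\|v\|^2\big).$$
\end{lem}

\begin{proof}
We have $l(W)\le F(f,g)$. Expand $\Lambda(\rho fg')$ about $\rho\zeta g'$. Between these
two points, $1+|z|\le(1+|\zeta|+|f|)(1+|g'|)$. The bound on $\ddot\Lambda$ gives
$$F(f,g)\le F(\zeta,g)+\rho\,\E[ug'\dot\Lambda(\rho\zeta g')]-\frac{\rho^2}2\E[u^2\psi],$$
where
$$\psi=\frac{T\big(g^2/(1+|g|)^2\big)}{(1+|\zeta|+|f|)^2}.$$
By the Cauchy--Schwarz inequality,
$\E\frac{|g|}{1+|g|}\ge(\E g^2)^2/\E(|g|^3+g^4)\ge c$. So (\ref{H2}) and H\"older's
inequality give $\|1/\psi\|_3\le C$, and then
$\E[u^2\psi]\ge\|u\|^2/\|1/\psi\|_3\ge c\|u\|^2$. The same argument in the second
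variable gives
$$F(\zeta,g)\le F(\zeta,\zeta)+\ip{G(\zeta)}v-c\rho^2\|v\|^2.$$
Hence
\begin{equation}\label{twostep}
F(f,g)\le F(\zeta,\zeta)+\ip{G(\zeta)}{u+v}+J-c\rho^2\big(\|u\|^2+\|v\|^2\big),
\end{equation}
where
$J=\rho\,\E\big[u\big(g'\dot\Lambda(\rho\zeta g')-\zeta'\dot\Lambda(\rho\zeta\zeta')\big)\big]$.

The derivative of $y\mapsto y\dot\Lambda(\rho\zeta y)$ is $1-2z+O(z^2(1+|z|)^8)$, where
$z=\rho\zeta y$. With $\Pi=(1+|\zeta|+|g|)^{10}$, we obtain
$$J\le\rho\ip u{Tv}-\rho^2\ip{T(\zeta u)}{v(g+\zeta)}+C\rho^3\ip{T(|u|\Pi)}{|v|\Pi}.$$
Each of the three terms is at most $C\rho^3\|u\|\|v\|$. In the first, level one
contributes $-\rho^2\|u_{[1]}\|_2^2\le0$, while
$\|T(v-v_{[1]})\|_3\le C\rho^2\|v\|$ by (\ref{H0}) and (\ref{H1}). In the other two, the
factors $\zeta$, $g+\zeta$ and $\Pi$ are bounded in $L^6$, so multiplication by them is
bounded from $L^{3/2}$ to $L^{6/5}$. Apply (\ref{H1}) from $L^{6/5}$ to $L^6$, with $d=1$
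for the mean-zero function $\zeta u$ and with $d=0$ for $|u|\Pi$.

Thus $J$ is absorbed by the last term of (\ref{twostep}). Finally $u+v\perp\zeta$, so
$$\ip{G(\zeta)}{u+v}\le\big\|G(\zeta)-\rho^2(1-S)\zeta\big\|_3\,\big(\|u\|+\|v\|\big).$$
The inequality of arithmetic and geometric means finishes the proof.
\end{proof}

\subsection{Global solution}\label{glob}

Fix a ball of additive functions in $L^2$ whose radius is a sufficiently large constant
depending on $n$. For $\zeta=\sum_i\zeta_i(x_i)$ in this ball, with $\E\zeta_i=0$, write
$$S=\E\zeta^2,\qquad\gamma=\E\zeta^3,\qquad
N=\|(\zeta^2)_{[1]}\|_2^2,\qquad B=\|(\zeta^2)_{[2]}\|_2^2.$$
Then $N=\sum_iN_i$, where $N_i$ is the variance of $\zeta_i^2$. Since
$\gamma=\ip\zeta{(\zeta^2)_{[1]}}$, we have $\gamma^2\le SN$. Define
\begin{align*}
\Psi(\zeta)={}&\rho^2\Big(S-\frac{S^2}2\Big)+\rho^3\Big(\frac{\gamma^2}3-\frac N2\Big)\\
&+\rho^4\Big(\frac{\|(\zeta^3)_{[1]}\|_2^2}3-\frac B2-\frac{(S^2+N+B)^2}4\Big).
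\end{align*}

\begin{lem}\label{expand}
On this ball,
\begin{align*}
F(\zeta,\zeta)&=\Psi(\zeta)+\rho^5\Theta(\zeta),\\
G(\zeta)&=\rho^2(1-S)\zeta+\rho^3\big(\gamma\zeta^2-\zeta\,(\zeta^2)_{[1]}\big)
+\rho^4\Gamma(\zeta).
\end{align*}
The real function $\Theta$ and its derivatives in $\zeta$ up to order four are bounded
uniformly in $k$ and $\rho$. So are the $L^3$-valued function $\Gamma$ and its
derivatives up to order two.
\end{lem}

\begin{proof}
Taylor's formula with integral remainder gives
$$\Lambda(z)=z-\frac{z^2}2+\frac{z^3}3-\frac{z^4}4+z^5R(z),\qquad
\dot\Lambda(z)=1-z+z^2+z^3R_1(z),$$
where $R,R_1$ are of class $C^4$ with derivatives of polynomial growth. Substitute
$z=\rho\zeta\zeta'$ and use
$$\E z^j=\sum_{d\le j}\rho^{j+d}\|(\zeta^j)_{[d]}\|_2^2,\qquad
\rho\,\E[\zeta'z^{j-1}\mid X]=\sum_{d\le j}\rho^{j+d}\zeta^{j-1}(\zeta^j)_{[d]}.$$
The terms with $j+d\le4$ in $F$ make up $\Psi$. Those with $j+d\le3$ in $G$ are the ones
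displayed. What remains in $\Theta$ and $\Gamma$ is a bounded number of these terms,
multiplied by nonnegative powers of $\rho$, together with $\E[(\zeta\zeta')^5R(z)]$ and
$\E[\zeta^3\zeta'^4R_1(z)\mid X]$ respectively. By (\ref{H0}), an additive function of
bounded $L^2$ norm is bounded in every fixed $L^q$. So H\"older's inequality and
(\ref{H0}) bound these expressions and their derivatives in additive directions of unit
length.
\end{proof}

Let $\tau_i=\E\zeta_i^2/S$ be the share of site $i$ in the variance. Put
$p_2=\sum_i\tau_i^2$, $p_3=\sum_i\tau_i^3$ and $\eta=1-p_2$. Note that
$p_2^2\le p_3\le p_2^{3/2}$.

\begin{lem}\label{psi}
For nonzero $\zeta$ in the ball, the coefficient of $\rho^4$ in $\Psi(\zeta)$ is
$$\tfrac43p_3-p_2^2-\tfrac14+O\big(N+\eta|S-1|+(S-1)^2\big).$$
\end{lem}

\begin{proof}
We have $B=2S^2\eta$ and $N\le C$. The summand of $(\zeta^3)_{[1]}$ at site $i$ is
$(3-2\tau_i)S\zeta_i+e_i$, where $e_i$ is $\zeta_i(\zeta_i^2-\E\zeta_i^2)$ minus its
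mean. Here $\ip{e_i}{\zeta_i}=N_i$, and $\|e_i\|_2^2\le CN_i$ because $\zeta_i^2\le nS$.
So the coefficient is $q(S)+O(N)$, where
$$q(S)=S^3\big(3-4p_2+\tfrac43p_3\big)-S^2\eta-\tfrac14S^4(3-2p_2)^2.$$
At $S=1$ this polynomial has the value $\frac43p_3-p_2^2-\frac14$ and the derivative
$4(p_3-p_2^2)-2\eta=O(\eta)$.
\end{proof}

We return to the function $\zeta$ attached to a global maximum $W$. By Lemma
\ref{expand}, the middle term in Lemma \ref{reduce} is at most
$C\rho^4N+C\rho^6\|\Gamma(\zeta)\|_3^2$. Moreover $\gamma^2/3-N/2\le-N/6+N|S-1|/3$, and
$$C(\rho^3N+\rho^4\eta)|S-1|\le\tfrac14\rho^2(S-1)^2+O(\rho^4N+\rho^6\eta^2).$$
Since $S-S^2/2=\frac12-\frac12(S-1)^2$, Lemmas \ref{reduce}--\ref{psi} combine to give
\begin{equation}\label{master}
\begin{aligned}
l(W)\le{}&\frac{\rho^2}2+\rho^4\Big(\frac43p_3-p_2^2-\frac14\Big)+\rho^5\Theta(\zeta)
+C\rho^6\big(\eta^2+\|\Gamma(\zeta)\|_3^2\big)\\
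&-c\rho^3N-c\rho^2\big((S-1)^2+\|u\|^2+\|v\|^2\big).
\end{aligned}
\end{equation}
The term in $\rho^4$ rewards the use of a single site. The larger term $-c\rho^3N$
punishes it, unless that site carries a mean-zero function of constant modulus. Such a
function exists exactly when $n$ is even.

\begin{proof}[Proof of Theorem \ref{even}]
With $r=\sqrt{p_2}$ we have
\begin{equation}\label{gap}
\frac1{12}-\Big(\frac43p_3-p_2^2-\frac14\Big)\ge\frac{1-4r^3+3r^4}3
=\frac{(1-r)^2(1+2r+3r^2)}3\ge\frac{\eta^2}3.
\end{equation}
Put $D=\eta^2+N+(S-1)^2$. We shall bound the error terms in (\ref{master}) in terms of
$D$.

Number the sites so that $\tau_1$ is largest, and let $\alpha=\zeta-\zeta_1$. As
$\tau_1\ge p_2$, we have $\|\alpha\|_2^2\le S\eta$. Among the functions $\xi_A(x_1)$ with
$|A|=n/2$, let $\chi$ be one closest to $\zeta_1$ in $L^2$, and put $e=\zeta_1-\chi$. With
the convention $\operatorname{sgn}0=1$,
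$$\|\zeta_1-\operatorname{sgn}\zeta_1\|_2^2\le\E(\zeta_1^2-1)^2
=N_1+(S-1-\|\alpha\|_2^2)^2\le CD.$$
If $\operatorname{sgn}\zeta_1$ has mean zero, this shows that $\|e\|_2^2\le CD$.
Otherwise its mean has modulus at least $2/n$. Then $D\ge c$, and the same bound holds
trivially. Hence
$$\|\alpha\|_2=O(D^{1/4}),\qquad\|e\|_2=O(D^{1/2}),\qquad D=O(1).$$

Join $\chi$ to $\zeta$ by the path
$\zeta^\varepsilon=\chi+\varepsilon\alpha+\varepsilon^2e$, $0\le\varepsilon\le1$. Hold
this path fixed and let $\rho$ vary. By Lemma \ref{quartic}, for every $\rho<1/2$ the
first three derivatives of $F(\zeta^\varepsilon,\zeta^\varepsilon)$ vanish at
$\varepsilon=0$. By Lemma \ref{expand}, the corresponding derivatives of
$\Psi(\zeta^\varepsilon)$ are therefore $O(\rho^5)$. They are polynomials in $\rho$ of
degree at most four, so they are zero. It follows that the first three derivatives of
$\Theta(\zeta^\varepsilon)$ vanish at $\varepsilon=0$. Lemma \ref{quartic} also shows
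that $G(\zeta^\varepsilon)$ and its first derivative vanish at $\varepsilon=0$. By the
same argument, so do $\Gamma(\zeta^\varepsilon)$ and its first derivative.

The path has velocity $O(D^{1/4})$ and constant acceleration $O(D^{1/2})$. By the chain
rule, the fourth derivative of $\Theta(\zeta^\varepsilon)$ is $O(D)$ on $[0,1]$, and the
second derivative of $\Gamma(\zeta^\varepsilon)$ is $O(D^{1/2})$. Thus
$$\Theta(\zeta)=\Theta(\chi)+O(D),\qquad\|\Gamma(\zeta)\|_3^2=O(D).$$
Now $\varphi(\rho)=F(\chi,\chi)=\rho^2/2+\rho^4/12+\rho^5\Theta(\chi)$. So
(\ref{master}) and (\ref{gap}) give
$$l(W)\le\varphi(\rho)-(c\rho^4-C\rho^5)D-c\rho^2\big(\|u\|^2+\|v\|^2\big).$$
A global maximum has $l(W)\ge\varphi(\rho)$. For small $\rho$ this forces $D=0$ and
$u=v=0$, that is, $f=g=\chi$. Conversely, every $W_{i,A}$ with $|A|=n/2$ attains
$\varphi(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{odd}]
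On an odd alphabet, no nonzero function of mean zero has constant modulus. By
compactness, $N_i\ge c(\E\zeta_i^2)^2$. As $S\ge1/5$, this gives $N\ge cp_2$. Since
$p_3\le p_2$ and $p_2\ge1/k$, inequality (\ref{master}) yields
$$l_k^*\le\frac{\rho^2}2-\frac{\rho^4}4-c\,\frac{\rho^3}k+C\rho^5.$$

For the opposite bound, fix $A$ and take $\zeta=k^{-1/2}\sum_i\xi_A(x_i)$. Then $S=1$,
$N=O(1/k)$ and $p_3=p_2^2=1/k^2$. By Lemmas \ref{expand} and \ref{psi},
$$F(\zeta,\zeta)\ge\frac{\rho^2}2-\frac{\rho^4}4-C\,\frac{\rho^3}k-C\rho^5.$$
Replace $\zeta$ by zero wherever $|\zeta|>1/(3\sqrt\rho)$, subtract the mean, and call
the result $f$. Then $|\rho f(x)f(y)|\le4/9$. So $1+\rho f(x)f(y)$ is feasible, and its
value is $F(f,f)$. Every fixed moment of $\zeta$ and $f$ is bounded, and
$\E\zeta^{18}\le C$ gives $\|f-\zeta\|_2=O(\rho^4)$. By the mean value theorem and
H\"older's inequality, $F(f,f)=F(\zeta,\zeta)+O(\rho^5)$. This proves the two-sided
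estimate.

If a global maximum depends on only $j$ sites, then $j\ge1$ and $l_k^*\le l_j^*$. The two
bounds now give $c/j\le C/k+2C\rho^2$, which is the last assertion.
\end{proof}

\section{Some comments on higher rank and stronger correlation}

The preference for a single site does not extend to all ranks. Take $n=4$, $k=3$ and
$|A|=2$. The matrix
$$W(x,y)=1+\rho\sum_{i=1}^3\xi_A(x_i)\xi_A(y_i),\qquad0<\rho<\tfrac13,$$
is positive of rank four, and $l(W)=\frac32\rho^2+O(\rho^4)$. The best matrix that
depends on one site is the normalized table $U$ itself. It also has rank four, but its
value is only $\frac32\rho^2-\rho^3+O(\rho^4)$. So $W$ wins for all small $\rho$. It wins
for Sturmfels' counts as well, where the two values are
$$\frac{27\ln\frac85+54\ln\frac65+36\ln\frac45+8\ln\frac25}{125}=0.0573\ldots$$
and $\frac25\ln\frac85+\frac35\ln\frac45=0.0541\ldots$.

In rank two, Theorem \ref{even} limits how much of the dependence between two words one
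bit can explain, even a bit chosen after seeing both.

\begin{cor}\label{info}
Let $n$ be even and $0<\rho\le\rho_0(n)$. For every $k$ and every two-valued random
variable $H$ defined jointly with $(X,Y)$,
$$I(X;Y\mid H)\ge I(X;Y)-\varphi(\rho).$$
\end{cor}

\begin{proof}
The left side is the Kullback--Leibler divergence of the law of $(X,Y,H)$ from
$p(h)p(x|h)p(y|h)$. Summing out $h$ cannot increase it. The second law then becomes a
matrix $P$ of rank at most two, and the divergence becomes $I(X;Y)-l(n^{2k}P)$. Apply
Theorem \ref{even}.
\end{proof}

Theorem \ref{local} needs no restriction on $\rho$, and we expect the same of Theorem
\ref{even}.

\begin{cnj}
For every even $n$, every $k\ge1$ and every $0<\rho<1$, we have $l_k^*=\varphi(\rho)$.
\end{cnj}

For $n=4$ and $\rho=1/5$, this says that the matrix (\ref{swiss}), applied at one site,
solves the 100 Swiss Francs problem for words of every length. For $n=2$ it would
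strengthen the Courtade--Kumar theorem at every noise level.

\end{document}
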